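\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dn}[1]{\|#1\|_*}
\newcommand{\conv}{\mathrm{conv}}

\title{Black-box Certification of Linear Classifiers under Arbitrary Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of label queries needed to certify the robustness of a black-box linear classifier with $k$ classes, for an arbitrary perturbation norm and a constant tolerance in the radius.
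We show that this number can be made independent of the dimension if and only if the dual norm embeds into $L_{1/2}$ with bounded distortion. For all such norms we determine its logarithm up to a factor $O(\log k)$.
We further show that a budget polynomial in $k$ forces a norm on $\R^d$ to be within a factor $2^{O(\log^*d)}$ of a Euclidean norm, and that this is optimal up to the constant in the exponent.
Among $\ell_p$-norms, a budget polynomial in $k$ and $d$ suffices only for $p=1$ and $p=2$.
All lower bounds hold for adaptive randomized certifiers.
\end{abstract}

\section{Introduction}

We study the cost of certifying that a classifier is robust to \emph{adversarial perturbations} when it can only be accessed through label queries.
The accuracy of such a classifier can be estimated with a number of queries that depends neither on the input dimension nor on the number of classes. \citet{APU} asked when the robust loss can be estimated in a similar way.
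For Euclidean perturbations they found an obstacle already for halfspaces in the plane. They overcame it with \emph{tolerant certification}, in which a point may be counted either way if its distance to the decision boundary slightly exceeds the perturbation radius.

Their certifiers query the vertices of a polygon surrounding the perturbation set. In dimension $d$, a polytope that approximates an $\ell_2$-ball or an $\ell_\infty$-ball has exponentially many vertices. Recovering the weights of the classifier also has a cost that grows with $d$. This leaves open which perturbation types can be certified on high-dimensional inputs.

We answer this question for linear classifiers with any number $k$ of classes and for every norm. The answer involves two parameters of the dual norm. Its distortion into $L_{1/2}$ decides whether the dimension can be removed from the query budget. When it can, the distance of its $k$-dimensional subspaces from Euclidean space governs the dependence on $k$. Table~\ref{tab} shows the outcome for $\ell_p$-norms. In particular, $\ell_\infty$-robustness can be certified with a constant number of queries for two classes, but takes $2^{\Omega(\min\{k,d\})}$ queries for $k$ classes. The lower bounds pass to any richer model that can represent linear classifiers.

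\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Norm & Two classes & $k$ classes, $d\ge k$\\
\midrule
$\ell_1$ & $\tilde\Theta(d)$ & $\tilde\Theta(d)$\\
$\ell_p$, $1<p<2$ & $\Omega(d^{2/p-1})$ & at least $\exp(k^{\Omega(1)})$\\
$\ell_2$ & $\Theta(1)$ & $\tilde\Theta(k^{1/c^2})$\\
$\ell_p$, $2<p\le\infty$ & $\Theta(1)$ & $\exp(\tilde\Theta(k^{1-2/p}))$\\
\bottomrule
\end{tabular}
\caption{Queries needed at a fixed tolerance factor $c>1$, for constant accuracy and confidence.}\label{tab}
\end{table}

\subsection{Related work}

\citet{LM} evade binary linear classifiers by recovering their weights, and \citet{XSE} study evasion with several classes. \citet{Nelson} treat convex decision regions. They use the vertices of the $\ell_1$-ball, as we do for $p=1$, and prove exponential lower bounds for other costs. \citet{Brieden} study the approximation of radii of convex bodies given by an oracle. The lower bounds in these two works concern general convex sets, with no limit on the number of facets. We share with them the idea of hiding a small cap. \citet{GU} bound the query complexity of attacks through the entropy of the decision boundary.

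It is known that Gaussian noise reveals the Euclidean distance to a single hyperplane \citep{CRK,CFHS}. \citet{FFF} compare random and adversarial noise for linear classifiers, including multiclass ones. \citet{Yang} use cotype to limit the radii certified by randomized smoothing. Their result concerns one method, which modifies the classifier. We consider all algorithms and a given classifier.

Two results outside of learning theory are closest to ours. \citet{AKR} showed that a norm has constant-size distance sketches if and only if it embeds into $L_r$ for $r<1$, the positive direction being due to \citet{Indyk}. Our theorem for halfspaces is an analogue of theirs. In their two-party model a label query amounts to comparing two real numbers, which has no constant-cost protocol, so we give a direct proof. \citet{JN} showed that the Johnson--Lindenstrauss lemma almost characterizes Hilbert space. We take from them the plan of iterating an inequality between dimension $n$ and dimension polylogarithmic in $n$. Our inequality and our extremal example are different.

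\subsection{Outline and summary of contributions}

{\bf Problem setup.} In Section~\ref{s:setup} we reduce certification to a test at a single point, and define the parameters of a norm that we use.

\noindent{\bf Halfspaces.} In Section~\ref{s:half} we show that a certifier with $q$ queries and tolerance $c$ yields an embedding of the dual norm into $L_{1/2}$ with distortion $O(cq)$ (Thm.~\ref{thm:embed}). Conversely, an embedding yields a certifier (Obs.~\ref{obs:stable}).

\noindent{\bf Many classes.} Section~\ref{s:many} contains the main result (Thm.~\ref{thm:main}). The same condition characterizes dimension-free certification for every $k$. Under this condition, our upper and lower bounds on the logarithm of the query complexity differ by a factor $O(\log k)$.

\noindent{\bf Polynomial budgets.} In Section~\ref{s:poly} we determine how far from Euclidean a norm can be if $\mathrm{poly}(k)$ queries suffice (Thms.~\ref{thm:logstar} and~\ref{thm:example}). We also give the exact rate for the Euclidean norm (Thm.~\ref{thm:euclid}).

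The longer proofs are outlined in the text and given in full in the appendix.

\section{Setup and Definitions}\label{s:setup}

Let $E=(\R^d,\|\cdot\|)$ be a normed space and let $E^*=(\R^d,\dn{\cdot})$ be its dual. We write $|\cdot|_p$ for the $\ell_p$-norm and $|\cdot|$ for $|\cdot|_2$. The letter $C$ denotes positive absolute constants, which may change between occurrences.

The class $\Hc_k$ consists of the classifiers $h(x)=\arg\max_i(\ip{a_i}{x}+b_i)$ with at most $k$ classes, where ties go to the smallest index. For a \emph{tolerance} $c>1$, let $\U(x)$ and $\V(x)$ be the closed balls of radius $1$ and $c$ around $x$. The robust loss on a distribution $P$ is
\[
\Lo_P^{\U}(h)=\Pr_{(x,y)\sim P}[\exists z\in\U(x):h(z)\ne y].
\]
Algorithms may be randomized and adaptive, and we only count their queries.

\begin{definition}[Tolerant certification, after \citealp{APU}]
An $(\epsilon,\delta)$-\emph{certifier} receives a labeled i.i.d.\ sample from $P$ and query access to $h\in\Hc_k$. For all $P$ and $h$, its output lies in $[\Lo_P^\U(h)-\epsilon,\Lo_P^\V(h)+\epsilon]$ with probability at least $1-\delta$.
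\end{definition}

\begin{definition}[Tester]
A \emph{tester} receives a point $x$ and query access to $h\in\Hc_k$. With probability at least $0.9$, it accepts if $h$ is constant on $\V(x)$ and rejects if $h$ is not constant on $\U(x)$. We let $Q(E,k,c)$ be the least worst-case number of queries of a tester.
\end{definition}

\begin{observation}
Let $Q=Q(E,k,c)$. A $(0.1,0.1)$-certifier needs at least $Q-1$ queries. There is an $(\epsilon,\delta)$-certifier with $O(Q\epsilon^{-2}\log(2/\epsilon)\log(2/\delta))$ queries.
\end{observation}
\begin{proof}
Running a certifier on the point mass at $(x,h(x))$ gives a tester. Conversely, reduce the error of a tester to $\epsilon/2$ by repetition. For each example $(x,y)$, record whether $h(x)\neq y$ or the tester rejects $x$. The mean of this bit lies in $[\Lo^\U_P(h)-\epsilon/2,\Lo^\V_P(h)+\epsilon/2]$, and Hoeffding's inequality applies.
\end{proof}

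\subsection{A normal form}

We translate so that $x=0$, and call $z$ \emph{flipped} if $h(z)\ne h(0)$. If $0$ is on the boundary of its decision region, then one of $\pm z$ is almost surely flipped for a unit vector $z$ in a uniformly random direction. Our testers first make this check and reject if they see a flip.

For a finite set $W$, put $\sigma_W(z)=\max_{w\in W\cup\{0\}}\ip wz$. If $0$ is an interior point, normalizing the inequalities that define its region gives a set $W$ of fewer than $k$ vectors with
\[
\sigma_W(z)>1\ \Longrightarrow\ z\text{ is flipped}\ \Longrightarrow\ \sigma_W(z)\ge1 .
\]
It then suffices to accept in the \emph{robust case}, where $\dn w\le1/c$ for all $w\in W$, and to reject in the \emph{vulnerable case}, where $\dn w\ge1$ for some $w\in W$.

For lower bounds, given a list $W=(w_1,\dots,w_n)$, let $h_W$ give score $0$ to label $0$ and score $\ip{w_i}z-1$ to label $i$. By rescaling its queries, we can run a tester \emph{at scale $R$} for any $R>0$. It then accepts $h_W$ if $\max_i\dn{w_i}\le R$ and rejects it if $\max_i\dn{w_i}>cR$, with the same error probability.

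\subsection{Parameters of a norm}

\begin{definition}
Write $\|f\|_{1/2}=(\int|f|^{1/2}d\mu)^2$. We let $D(E)$ be the infimum of all $D_0$ for which there are a probability measure $\mu$ and a linear map $\Phi:E^*\to L_{1/2}(\mu)$ with
\[
\dn w\le\|\Phi w\|_{1/2}\le D_0\dn w\quad\text{for all }w.
\]
We let $\Delta_k(E)$ be the least $\Delta$ such that every subspace of $E^*$ of dimension at most $k$ has a Euclidean norm between $\dn\cdot$ and $\Delta\dn\cdot$.
\end{definition}

John's theorem gives $\Delta_k\le\sqrt k$, and $\Delta_d$ is the Banach--Mazur distance from $E$ to Euclidean space. The proofs also use the type and cotype constants of $E^*$. For independent standard Gaussians $g_j$, let $T(n)$ and $\Gamma$ be the least constants with
\[
\Gamma^{-2}\sum_{j\le n}\dn{y_j}^2\ \le\ \Ex\Big\|\sum_{j\le n}g_jy_j\Big\|_*^2\ \le\ T(n)^2\sum_{j\le n}\dn{y_j}^2
\]
for all $n$ and all $y_1,\dots,y_n$. We have $T(1)=1$, and the triangle inequality gives $T(mn)\le\sqrt m\,T(n)$. The theorems of \citet{Kwapien} and \citet{TJ}, in the form stated by \citet[(8) and (9)]{JN}, give
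\begin{equation}\label{eq:kw}
\Delta_k\le C\,\Gamma\,T(k).
\end{equation}

\section{Certification of Halfspaces}\label{s:half}

The positive result is an instance of the stable projections of \citet{Indyk}. Let $\xi$ have characteristic function $e^{-|t|^{1/2}}$. It has a positive continuous density, and $\Pr[|\xi|\ge t]\le Ct^{-1/2}$. Given $\Phi$ as above, the function $w\mapsto\exp(-\int|\Phi w|^{1/2}d\mu)$ is positive definite. By Bochner's theorem there is a random vector $Z$ such that, for every $w$,
\begin{equation}\label{eq:stable}
\ip wZ\ \text{ is distributed as }\ \|\Phi w\|_{1/2}\,\xi .
\end{equation}

\begin{observation}\label{obs:stable}
If $D_0>D(E)$ and $0<\gamma\le1$, then $Q(E,2,(1+\gamma)D_0)\le C/\gamma^2$.
\end{observation}
\begin{proof}
The point $Z$ is flipped with probability at least $\Pr[\xi>1]$ in the vulnerable case, and at most $\Pr[\xi\ge1+\gamma]$ in the robust case. These differ by $\Omega(\gamma)$.
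\end{proof}

Up to the value of the tolerance, this tester covers every norm for which a constant number of queries can suffice.

\begin{theorem}\label{thm:embed}
Let $q=Q(E,2,c)$. Then $D(E)\le Ccq$ and $\Gamma^2\le Cc^2q$.
\end{theorem}
\begin{proof}[Proof Sketch]
We run the tester on a Gaussian combination of $O(q)$ random unit vectors. It would notice if any one coefficient were made large, so its queries measure each vector. They also reveal little about any one coefficient, so they measure a fresh vector equally well. This yields a random functional whose value on any unit vector is usually between $1/(Ccq)$ and $1$, and from it an embedding. See Appendix~\ref{app:embed}.
\end{proof}

Applying the last two statements with $c=4D(E)$ gives
\begin{equation}\label{eq:cot}
\Gamma\le C\,D(E).
\end{equation}

\section{Certification with Many Classes}\label{s:many}

\begin{theorem}[Main theorem]\label{thm:main}
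Let $E$ be any finite-dimensional normed space, $k\ge2$, $c>1$ and $Q=Q(E,k,c)$.
\begin{enumerate}
\item[(1)] $Q\ge D(E)/(Cc)$.
\item[(2)] $\ln(3Q)\ge\Delta_k(E)^2/(Cc^2D(E)^2)$.
\item[(3)] If $D(E)<D_0<c$, then $\ln Q\le K\,\Delta_k(E)^2\ln k$, where $K$ depends only on $c$ and $D_0$.
\end{enumerate}
\end{theorem}

Thus, for any fixed $k\ge 2$, a family of norms admits dimension-free certification at some constant tolerance if and only if $D$ is bounded on the family. In that case $\ln(3Q)$ lies between constant multiples of $\Delta_k^2$ and $\Delta_k^2\ln k$, and $2^{O(k\log k)}$ queries always suffice.

The reason for (2) is that a few harmless classes can shield a harmful one.

\begin{lemma}[Hidden class]\label{lem:hide}
Let $W$ consist of at most $k-2$ vectors of dual norm at most $1$, and let $Q=Q(E,k,c)$.
\begin{enumerate}
\item[(a)] Suppose a random vector $u$ satisfies $\Pr[\dn u>c]\ge1/2$, and $\Pr[\ip uz>\sigma_W(z)]\le\beta$ for all $z$. Then $Q\ge1/(3\beta)$.
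\item[(b)] Suppose a centered Gaussian vector $G$ satisfies $\Ex\ip Gz^2\le\omega^2\sigma_W(z)^2$ for all $z$. Then $\Ex\dn G^2\le Cc^2\omega^2\ln(3Q)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Run the tester at scale $1$ on $h_W$ and on $h_{(W,u)}$, with the same coins. The first run accepts with probability at least $0.9$ and the second with probability at most $0.55$. They can differ only if a query $z$ of the first run has $\ip uz>\sigma_W(z)$. These queries are independent of $u$, so $Q\beta\ge0.35$.

(b) We may assume $G\neq0$. Let $M$ be a median of $\dn G$. Then $\Ex\dn G^2\le CM^2$ \citep[Section 3.1]{LT}. Apply (a) with $u=2cG/M$ and $\beta=\exp(-M^2/(8c^2\omega^2))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts (1) and (2)]
Part (1) follows from Theorem~\ref{thm:embed}, since $\Hc_2\subseteq\Hc_k$.

For (2), let $k\ge4$ and $n=\lfloor k/2\rfloor-1\ge k/5$. Given nonzero $y_1,\dots,y_n$ with $\sum_j\dn{y_j}^2=1$, take $W=\{\pm y_j/\dn{y_j}\}$ and $G=\sum_jg_jy_j$. Lemma~\ref{lem:hide}(b) applies with $\omega=1$. Hence
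\[
T(k)^2\le5T(n)^2\le Cc^2\ln(3Q).
\]
The bound on $T(k)^2$ is trivial for $k\le3$. Now use \eqref{eq:kw} and \eqref{eq:cot}.
\end{proof}

\begin{proof}[Proof Sketch for part (3)]
We restrict the queries to the span of $O(k)$ copies of $Z$. A nonconvex statistic then recovers $\|\Phi w\|_{1/2}$ on the whole span of $W$. Rounding the decision region locates this span approximately. We can then choose a Euclidean structure adapted to it, in which Gaussian queries expose any harmful class with probability $k^{-O(\Delta_k^2)}$. See Appendix~\ref{app:upper}.
\end{proof}

\subsection{The case of $\ell_p$-norms}

\begin{corollary}\label{cor:lp}
Let $Q=Q(\ell_p^d,k,c)$ and $n=\min\{k,d\}$. With constants depending only on $p$ and $c>1$:
\begin{enumerate}
\item[(1)] If $2\le p\le\infty$, then $\Omega(n^{1-2/p})\le\ln(3Q)\le O(n^{1-2/p}\ln k)$.
\item[(2)] If $1<p<2$, then $Q=\Omega(d^{2/p-1})$ and $\ln(3Q)=\Omega(n^{\alpha})$, where $\alpha=(2-p)(p-1)/p$.
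\item[(3)] If $p=1$, then $\Omega(d/\ln(2d))\le Q\le2d+1$.
\end{enumerate}
In particular, $Q$ is bounded by a polynomial in $k$ and $d$ if and only if $p\in\{1,2\}$.
\end{corollary}
\begin{proof}
Let $1/p+1/r=1$. For $p\ge2$, independent $r$-stable variables embed $\ell_r^d$ isometrically into $L_{1/2}$, so $D=1$. An $n$-dimensional subspace of $\ell_r$ is within distance $n^{1/r-1/2}$ of Euclidean space \citep{Lewis}, and $\ell_r^n$ attains this. Theorem~\ref{thm:main} gives (1).

For $p<2$, the standard basis shows $\Gamma^2\ge d/\Ex|g|_r^2$, and Theorem~\ref{thm:embed} gives the lower bounds in $d$. For $p=1$ it suffices to query the center and the vertices of $\U(x)$, since decision regions are convex.

It remains to prove the exponential bound in (2), where we may assume $k\ge6$. Let $N=\Omega(n)$ be the largest power of two with $N\le d$ and $4N+2\le k$, and work in $\R^N$. Let $W$ contain $\pm e_j$ and $\pm N^{-1/r}$ times each row of a Hadamard matrix. If $\sigma_W(z)=1$, then $|z|_\infty\le1$ and $|z|\le N^{1/r}$.

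Put $m=\lceil N^{2-p}\rceil$. Let $u$ have independent symmetric coordinates, equal to $\pm2cm^{-1/r}$ with total probability $m/N$ and to $0$ otherwise. With probability at least $1/2$ at least $m$ of them are nonzero, and then $|u|_r\ge2c$. If $\sigma_W(z)=1$, the terms of $\ip uz$ are bounded by $2cN^{-\alpha}$, and its variance is at most $4c^2(m/N)^{1-2/r}\le8c^2N^{-\alpha}$. By Bernstein's inequality and homogeneity, Lemma~\ref{lem:hide}(a) applies with $\beta=\exp(-N^\alpha/(18c^2))$.
\end{proof}

\section{Certification with a Polynomial Query Budget}\label{s:poly}

By Theorem~\ref{thm:main}(3), a norm within a constant factor of a Euclidean norm can be certified at constant tolerance with $\mathrm{poly}(k)$ queries. Such a budget is almost exclusive to these norms. Here $\log^*$ is the iterated logarithm.

\begin{theorem}\label{thm:logstar}
Let $a\ge1$, and suppose that $Q(E,k,c)\le k^a$ for all $k\ge2$. Then $\Delta_d(E)\le K^{1+\log^*d}$, where $K$ depends only on $a$ and $c$.
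\end{theorem}
\begin{proof}[Proof Sketch]
We shield a Gaussian combination of $n$ vectors with nets in the spans of random blocks of $\ln n$ of them. This takes $\mathrm{poly}(n)$ classes. After $O(\ln n)$ dominant directions are removed, it gains a factor $\sqrt{\ln n}$, which cancels the logarithm of the budget in Lemma~\ref{lem:hide}(b). We obtain $T(n)\le K\,T(\lceil K\ln^2n\rceil)$ and iterate. See Appendix~\ref{app:logstar}.
\end{proof}

The iterated logarithm cannot be removed, as we show in Appendix~\ref{app:example}.

\begin{theorem}\label{thm:example}
There are absolute constants $a,c$ and spaces $E_d$ of dimension $d$ such that $Q(E_d,k,c)\le k^a$ for all $k,d\ge2$, while $\Delta_d(E_d)\ge2^{\frac12\log^*d-C}$.
\end{theorem}

For the Euclidean norm itself, the dependence on $k$ is polynomial, and it is sublinear at every tolerance. The proof is in Appendix~\ref{app:euclid}.

\begin{theorem}\label{thm:euclid}
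Fix $c>1$. For all large $k$ and all $d\ge\ln^3k$,
\[
Q(\ell_2^d,k,c)=\Theta\big(k^{1/c^2}(\ln k)^{(1-1/c^2)/2}\big),
\]
with constants depending only on $c$. The upper bound holds for all $d$.
\end{theorem}

\begin{remark}
Our testers use only whether a query is flipped. They thus apply to any classifier whose decision region at $x$ is a polyhedron with fewer than $k$ facets. The lower bounds also hold for the binary class of intersections of $k-1$ halfspaces, whose labels reveal less than those of $h_W$.
\end{remark}

\section{Conclusion}

We characterized the norms under which linear classifiers can be certified with a dimension-free number of queries, and showed that only almost Euclidean norms allow a budget polynomial in the number of classes. A factor $\log k$ remains between the bounds in Theorem~\ref{thm:main}, and we make no claim about the running time of the general tester. It would also be interesting to characterize the norms, such as $\ell_1$, that allow a budget polynomial in both $k$ and $d$.

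\appendix

\section{Proof of Theorem~\ref{thm:embed}}\label{app:embed}

By repetition, we obtain a tester with error $\eta=10^{-6}$ and $q'\le Cq$ queries.

\subsection{Testers on Gaussian inputs}

Fix finitely many vectors $y_j$, and run the tester on $h_{(G)}$ with $G=\sum_jg_jy_j$. The answer to a query $z$ is determined by $\ip Gz$, which is the inner product of $g$ with the vector $(\ip{y_j}z)_j$. Let $\Pi$ be the orthogonal projection onto the span of these vectors over all queries made, so that $\operatorname{tr}\Pi\le q'$.

Let $\G$ be the $\sigma$-field generated by the coins and the real numbers $\ip Gz$ for the queries made. By induction on the queries, $\Pi$ and $\Pi g$ are $\G$-measurable, and
\begin{equation}\label{eq:post}
\text{given $\G$, the vector $g$ has law }N(\Pi g,\,I-\Pi).
\end{equation}
The next lemma is in the spirit of lower bounds for adaptive sensing \citep{ACD}.

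\begin{lemma}\label{lem:lev}
Suppose the tester runs at a scale $R\ge\Ex\dn G/\eta$, and $y_j\ne0$. Then $\Pi_{jj}>(\dn{y_j}/(3cR))^2$ with probability at least $0.997$.
\end{lemma}
\begin{proof}
Let $v=3cRe_j/\dn{y_j}$, and write $\Pr_v$ for probabilities when $g$ has mean $v$. By Markov's inequality, $\Pr[\text{reject}]\le2\eta$ and $\Pr_v[\text{accept}]\le2\eta$. By \eqref{eq:post}, the density of $\Pr_v$ with respect to $\Pr$ on $\G$ is
\[
L_v=\Ex[e^{\ip vg-|v|^2/2}\mid\G]=e^{\ip{\Pi v}g-|\Pi v|^2/2}.
\]
Thus $L_vL_{-v}=e^{-|\Pi v|^2}$. For the event $A=\{\text{accept and }|\Pi v|\le1\}$, Cauchy--Schwarz gives
\[
e^{-1/2}\,\Pr[A]\le\Ex\big[1_A\sqrt{L_vL_{-v}}\big]\le\sqrt{\Pr_v[A]}\le\sqrt{2\eta}.
\]
Hence $\Pr[|\Pi v|\le1]\le2\eta+\sqrt{2e\eta}<0.003$, which is the claim.
\end{proof}

Take $R=\Ex\dn G/\eta$ and sum $\Ex\Pi_{jj}$ over $j$. This gives $\sum_j\dn{y_j}^2\le Cc^2q(\Ex\dn G)^2$, and so $\Gamma^2\le Cc^2q$.

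\subsection{From a tester to a single functional}

\begin{lemma}\label{lem:one}
There is $b\ge1/(Ccq)$ with the following property. For every finitely supported distribution $\pi$ on the unit sphere of $E^*$, some $z$ satisfies $\pi\{w:b\le|\ip wz|\le1\}\ge0.95$.
\end{lemma}
\begin{proof}
Let $M=1000q'$ and $R=(M+1)/\eta$, and draw $w_0,\dots,w_M$ independently from $\pi$. In the \emph{full experiment}, the tester runs at scale $R$ with $G=\sum_{j=0}^Mg_jw_j$. The \emph{reduced experiment} is the same with $g_0=0$. In either one, let $F$ be the span of the queries, and put
\[
N=\sup\Big\{|\ip{w_0}z|:\ z\in F,\ \sum_{j\ge1}\ip{w_j}z^2\le1\Big\}\in[0,\infty].
\]
Let $A$ be the event $1/(3cR)\le N\le1$.

In the full experiment, put $\lambda=\Pi_{00}$. Then
\[
\lambda=\sup_{z\in F}\frac{\ip{w_0}z^2}{\sum_{j\ge0}\ip{w_j}z^2}=\frac{N^2}{1+N^2},
\]
where $0/0=0$. The pairs $(w_j,g_j)$ are exchangeable, so $\Ex\lambda\le q'/(M+1)\le0.001$. Markov's inequality and Lemma~\ref{lem:lev} give $\Pr[A]\ge0.995$.

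We transfer this to the reduced experiment. Fix the $w_j$ and the coins. Then $A$ is determined by the labels received. Let $p(s)$ be its probability when $g_0$ is set to $s$. At $s=0$, almost surely $\ip Gz\neq1$ for all of the finitely many $z$ in the decision tree. Hence $p$ is continuous at $0$.

By \eqref{eq:post}, $g_0$ has law $N(\mu,1-\lambda)$ given $\G$, where $\mu=(\Pi g)_0$. On $A$ we have $\lambda\le1/2$. Computing the density of $g_0$ on $A$ in two ways gives, for almost every $s$,
\[
p(s)e^{-s^2/2}=\Ex\Big[1_A(1-\lambda)^{-1/2}\exp\Big(-\frac{(s-\mu)^2}{2(1-\lambda)}\Big)\Big].
\]
Both sides are continuous at $0$, so $p(0)\ge\Ex[1_Ae^{-\mu^2}]\ge\Pr[A]-\Ex\mu^2$. Also $\Ex\mu^2=\Ex\lambda$, because $1=\Ex g_0^2=\Ex\mu^2+\Ex(1-\lambda)$. Averaging over the $w_j$ and the coins, $A$ has probability at least $0.994$ in the reduced experiment.

In that experiment, let $F_0\subseteq F$ be the common kernel of $w_1,\dots,w_M$. Choose a basis of a complement of $F_0$ in $F$ that is orthonormal for the form $\sum_{j\ge1}\ip{w_j}\cdot^2$. Let $Y$ be a combination of this basis with fresh standard Gaussian coefficients. Then $Y$ is independent of $w_0$.

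On $A$, the vector $w_0$ vanishes on $F_0$, and $\ip{w_0}Y$ is conditionally Gaussian with variance $N^2$. A standard Gaussian has absolute value in $[0.01,3]$ with probability above $0.98$. So $1/(300cR)\le|\ip{w_0}Y|\le3$ with probability above $0.95$. Some value of $Y/3$ therefore works, with $b=1/(900cR)$.
\end{proof}

\subsection{From a functional to an embedding}

Fix $2d$ unit vectors $u_i\in E^*$, any $d$ of which are linearly independent. The set $\mathcal K$ of points $z$ with $|\ip{u_i}z|\le1$ for at least $d$ indices is compact. Apply Lemma~\ref{lem:one} to the average of $\pi$ and the uniform distribution on the $u_i$. This gives a point $z\in\mathcal K$ that succeeds with $\pi$-probability at least $0.9$.

By the minimax theorem, for each finite set of unit vectors there is a random $Y\in\mathcal K$ with
\begin{equation}\label{eq:Y}
\Pr[b\le|\ip wY|\le1]\ge0.9
\end{equation}
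for all $w$ in the set. Each condition \eqref{eq:Y} defines a weakly closed set of distributions on $\mathcal K$. By compactness, a single $Y$ satisfies \eqref{eq:Y} for all unit $w$.

We finish with the argument of \citet{Nik}, which is also used by \citet{AKR}. Call an event $B$ \emph{bad} if $\Pr[B]>0$ and some unit $w$ has $\Pr[B]\,|\ip wY|>1$ on $B$. Take a maximal family of disjoint bad events $B_1,B_2,\dots$, with vectors $w_1,w_2,\dots$.

For any signs $\varepsilon_i$, the vector $w=\sum_{i\le n}\varepsilon_i\Pr[B_i]w_i$ has norm at most $1$, so $\Pr[|\ip wY|>1]\le0.1$. At each point of $B_1\cup\dots\cup B_n$, at least half of the sign patterns give $|\ip wY|>1$. Hence the complement $\Omega$ of $\bigcup_iB_i$ has probability at least $0.8$.

By maximality, $\Pr[\Omega\cap\{|\ip wY|>t\}]\le1/t$ for all unit $w$ and all $t>0$. Together with \eqref{eq:Y}, this gives
\[
0.7\sqrt b\ \le\ \Ex\big[1_\Omega|\ip wY|^{1/2}\big]\ \le\ \int_0^\infty\min\{1,s^{-2}\}\,ds=2 .
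\]
The linear map $w\mapsto1_\Omega\ip wY$ thus has distortion at most $9/b\le Ccq$. \qed

\section{Proof of Theorem~\ref{thm:main}(3)}\label{app:upper}

We use two standard facts.
\begin{itemize}
\item Consider a family of sets of VC-dimension $v$. With probability $0.99$, a sample of size $O(v/\eta^2)$ estimates all their probabilities within $\eta$. With the same probability, a sample of size $O(v\beta^{-1}\log(2/\beta))$ meets all those of probability at least $\beta$ \citep{HW}.
\item Suppose a symmetric convex body $\mathcal K\subseteq\R^m$ lies between the centered balls of known radii $r$ and $R$. Then $\mathrm{poly}(m,\log(R/r))$ membership queries suffice to find a centered ellipsoid $\mathcal E$ with $\mathcal E\subseteq\mathcal K\subseteq2m^2\mathcal E$. Answers on the boundary may be arbitrary \citep[Chapter 4]{GLS}.
\end{itemize}

\paragraph{Parameters.} Take $\Phi$ with distortion at most $D_0$, and $Z$ as in \eqref{eq:stable}. The function $f(t)=\Ex\min\{t|\xi|,1\}$ is continuous and strictly increasing, with $f(0)=0$. Set
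\[
\theta=D_0/c,\qquad\eta=\frac{f(1)-f(\theta)}5,\qquad\tau=\frac{f^{-1}(\eta/2)}{D_0},\qquad\Lambda=\frac{\Delta_k}\tau+1 .
\]

\paragraph{Step 1: restricting the queries.} Draw $m=\lceil Ck/\eta^2\rceil$ independent copies $Z_j$ of $Z$. A query at $y\in\R^m$ will mean a query at $\sum_jy_jZ_j$. Put $\hat w=(\ip w{Z_j})_j$, so that the restricted classifier is described by $\hat W=\{\hat w:w\in W\}$. Let $F$ be the span of $W$, and define
\[
\rho(a)=\frac1m\sum_j\min\{|a_j|,1\}\qquad(a\in\R^m).
\]
The function $\rho$ is even and subadditive, and $\rho(a)\le|a|$.

The sets $\{z:|\ip wz|>t\}$ with $w\in F$ and $t>0$ have VC-dimension $O(k)$. Integrating over $t\in(0,1)$ shows that, with probability $0.99$,
\begin{equation}\label{eq:unif}
\big|\rho(\hat w)-f(\|\Phi w\|_{1/2})\big|\le\eta\quad\text{for all }w\in F.
\end{equation}
In the robust case, with probability $0.99$, all entries of all vectors in $\hat W$ are also less than $B=C(km)^2$ in absolute value. We condition on these events.

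\paragraph{Step 2: locating the span.} Query the points $\pm e_j/B$ and reject if one is flipped. This does not happen in the robust case. Otherwise the body
\[
\mathcal K=\{y:\ |y|\le2m^2/\eta,\ \ |\ip{\hat w}y|\le1\text{ for all }w\in W\}
\]
contains the ball of radius $1/(B\sqrt m)$. Off its boundary, membership is decided by querying $\pm y$. Find $\mathcal E$ as above, and let $L$ be its polar. Then $\mathcal K^\circ\subseteq L\subseteq2m^2\mathcal K^\circ$. The polar $\mathcal K^\circ$ is the convex hull of $\pm\hat W$ and the ball of radius $\eta/(2m^2)$. Therefore
\begin{equation}\label{eq:L}
\hat W\subseteq L\subseteq\{\hat w+e:\ w\in F,\ |e|\le\eta\}.
\end{equation}

\paragraph{Step 3: choosing a Euclidean norm.} The tester picks a Euclidean norm $H$ on $\R^m$ such that
\begin{enumerate}
\item[(i)] $H(a)\le1$ implies $\rho(a)<3\eta$;
\item[(ii)] $a\in L$ and $\rho(a)\le f(\theta)+\eta$ imply $H(a)\le\Lambda$.
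\end{enumerate}
These conditions involve only objects that the tester knows. To see that they can be met, take a Euclidean norm $|\cdot|_F$ on $F$ between $\dn\cdot$ and $\Delta_k\dn\cdot$, and consider the quotient norm
\[
H(a)^2=\min\big\{|w|_F^2/\tau^2+|e|^2/\eta^2:\ a=\hat w+e,\ w\in F\big\}.
\]
If $H(a)\le1$, then \eqref{eq:unif} gives $\rho(a)\le f(D_0\tau)+2\eta<3\eta$. For (ii), write $a=\hat w+e$ as in \eqref{eq:L}. Then $f(\|\Phi w\|_{1/2})\le f(\theta)+3\eta<f(1)$. So $\dn w\le1$ and $H(a)\le\Lambda$.

From now on we use coordinates in which the chosen $H$ is the standard norm, and the dual coordinates for queries.

\paragraph{Step 4: deciding.} Let $\nu$ be the following distribution. Choose $j$ uniformly from $\{1,\dots,\lfloor\Lambda\rfloor+1\}$, and then draw $y\sim N(0,s_j^2I)$, where $s_j=1/(8j\Lambda\sqrt{\ln2k})$. Query $\lceil mk^{C\Lambda^2}\rceil$ independent points from $\nu$.

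Call a set $A\subseteq L$ of at most $k$ vectors a \emph{candidate} if $\rho\le f(\theta)+\eta$ on $\conv(A\cup\{0\})$. Accept if and only if some candidate $A$ has $\sigma_A(y)\ge1$ for every flipped point $y$ of this sample.

\paragraph{Correctness.} In the robust case, $\hat W$ is such a candidate by \eqref{eq:unif} and \eqref{eq:L}.

In the vulnerable case, some $u\in\hat W$ has $\rho(u)\ge f(1)-\eta$. Fix any candidate $A$. Every $a\in\conv(A\cup\{0\})$ has $\rho(u-a)\ge3\eta$, so $H(u-a)>1$ by (i). Hence there is a unit vector $v$ with $\ip uv\ge s+1$, where $s=\sigma_A(v)$. By (ii), $0\le s\le\Lambda$. We bound from below the measure of
\[
S_A=\{y:\ \ip uy>1>\sigma_A(y)\}.
\]
Condition on $j=\lfloor s\rfloor+1$, so that $j\le s+1\le2j$. Write $y=tv+y'$ with $y'\perp v$. Then $y\in S_A$ as soon as
\[
\frac1{s+1}<t<\frac1{s+1/2},\qquad\ip u{y'}\ge0,\qquad\ip a{y'}<\frac1{4j}\ \text{ for all }a\in A .
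\]
The conditions on $y'$ hold together with probability at least $1/2-k(2k)^{-2}\ge1/4$. The variable $t$ is independent of $y'$. Its interval has length at least $1/(8j^2)\ge s_j/2$ and lies in $[0,16\Lambda\sqrt{\ln2k}\,s_j]$. It follows that $\nu(S_A)\ge k^{-C'\Lambda^2}$ for an absolute constant $C'$.

The sets $S_A$ are intersections of at most $k+1$ halfspaces, so they have VC-dimension $O(mk\log k)$. For a large enough constant in Step 4, the sample meets all of them with probability $0.99$. A point of $S_A$ is flipped and rules out $A$, so the tester rejects.

Finally, $\eta$ and $\tau$ depend only on $c$ and $D_0$. The total number of queries is thus at most $k^{K\Delta_k^2}$. \qed

\section{Proofs from Section~\ref{s:poly}}

\subsection{Proof of Theorem~\ref{thm:logstar}}\label{app:logstar}

Theorem~\ref{thm:embed} gives $\Gamma^2\le Cc^22^a$. We will show that, for $n\ge3$ and some $K=K(a,c)$,
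\begin{equation}\label{eq:rec}
T(n)\le K\,T(\lceil K\ln^2n\rceil).
\end{equation}
Two applications give $T(n)\le K^2T(\lfloor\ln n\rfloor)$ for all $n\ge n_0(K)$. Since $T(n_0)\le\sqrt{n_0}$, iteration and \eqref{eq:kw} then prove the theorem.

Fix nonzero $y_1,\dots,y_n$ such that the numbers $p_j=\dn{y_j}^2$ sum to $1$. Let $U:\R^n\to E^*$ send $e_j$ to $y_j$. For such operators, write $\ell(U)=(\Ex\dn{Ug}^2)^{1/2}$. Let $m=\lceil\ln n\rceil$, and let $r\geq m$ be an integer chosen below.

\paragraph{Removing the dominant directions.} Choose an orthonormal basis greedily, with $v_i$ maximizing $\dn{Uv}$ among unit vectors orthogonal to the earlier ones. By rotation invariance, $\sum_i\dn{Uv_i}^2\le\Gamma^2\ell(U)^2$. Let $P$ project onto the span of the first $\min\{r,n\}$ vectors, and let $P'=I-P$. Every unit $\alpha$ in the range of $P'$ satisfies
\[
\dn{U\alpha}\le s:=\Gamma\ell(U)/\sqrt r .
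\]

We claim that $\ell(UP)\le T(r^2+1)$. We use a Carath\'eodory argument, as in \citet{FLM}. Let $b_j=Pe_j$, and consider the polytope of all $\lambda\in[0,\infty)^n$ with
\[
\sum_j\lambda_jb_jb_j^\top=P,\qquad\sum_j\lambda_jp_j=1.
\]
It contains the all-ones vector, and its vertices have at most $r^2+1$ nonzero entries. So $UPg=\sum_j\ip{b_j}gy_j$ is a fixed convex combination, over vertices $\lambda$, of the sums
\[
\sum_j\ip{\sqrt{\lambda_j}\,b_j}g\,\sqrt{\lambda_j}\,y_j .
\]
The Gaussian coefficients in such a sum have covariance at most $I$. By Jensen's inequality, replacing them with independent standard Gaussians does not decrease the second moment of the norm. Since $\sum_j\lambda_jp_j=1$, the claim follows.

\paragraph{Shielding the other directions.} We construct a set $W$ of at most $e^{Cm}$ unit vectors such that
\begin{equation}\label{eq:shield}
|P'U^\top z|\le C\big(s+T(m)/\sqrt m\big)\,\sigma_W(z)\quad\text{for all }z.
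\end{equation}
We may assume $P'\neq0$. The construction uses Maurey's empirical method.

Let $\bar y_j=y_j/\sqrt{p_j}$. Let $\mathcal N$ be a $\frac12$-net of the unit sphere of the range of $P'$, of size at most $5^n$. Let $\mathcal Z$ be a $\frac1m$-net of $[-1,1]^n$ in the sup norm, of size at most $(2m+1)^n$. A \emph{block} is a sequence $j_1,\dots,j_m$ of independent indices with distribution $p$.

Fix $(\alpha,\zeta)\in\mathcal N\times\mathcal Z$. Put $f_j=\alpha_j/\sqrt{p_j}$ and $X=\frac1m\sum_tf_{j_t}\bar y_{j_t}$. Then $\sum_jp_jf_j^2=1$ and $\Ex X=U\alpha$. Gaussian symmetrization gives $\Ex\dn{X-U\alpha}\le\sqrt{2\pi}\,T(m)/\sqrt m$. Call the block \emph{good} for $(\alpha,\zeta)$ if
\[
\dn X\le s+\frac{23\,T(m)}{\sqrt m},\qquad
\frac1m\sum_tf_{j_t}\zeta_{j_t}\ge\sum_jp_jf_j\zeta_j-\frac3{\sqrt m},\qquad
\frac1m\sum_t|f_{j_t}|\le9 .
\]
By the inequalities of Markov and Chebyshev, each condition fails with probability at most $1/9$. By a union bound, some list of $O(n\ln m)$ blocks contains a good block for every pair.

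Let $W$ contain the vectors $\pm\bar y_j$. For each block in the list, add a $\frac12$-net of the unit sphere of the span of its vectors, of size at most $5^m$. Then $|W|\le e^{Cm}$. Moreover, $\ip xz\le2\dn x\sigma_W(z)$ whenever $x$ lies in the span of a listed block.

Suppose $\sigma_W(z)\le1$. Choose $\alpha\in\mathcal N$ with $\ip{U\alpha}z\ge|P'U^\top z|/2$. Choose $\zeta\in\mathcal Z$ within $1/m$ of $(\ip{\bar y_j}z)_j$, and a good block for $(\alpha,\zeta)$. Then
\[
\ip{U\alpha}z\le\sum_jp_jf_j\zeta_j+\frac1m\le\frac1m\sum_tf_{j_t}\zeta_{j_t}+\frac4{\sqrt m}\le\ip Xz+\frac{13}{\sqrt m}\le2\dn X+\frac{13}{\sqrt m}.
\]
Since $T(m)\ge1$, this proves \eqref{eq:shield} by homogeneity.

\paragraph{The recursion.} Apply Lemma~\ref{lem:hide}(b) to $G=UP'g$, with $k=|W|+2$. Here $\Ex\ip Gz^2=|P'U^\top z|^2$ and $\ln(3Q)\le Cam$. So
\[
\ell(UP')\le Cc\sqrt{am}\,\Big(\frac{\Gamma\ell(U)}{\sqrt r}+\frac{T(m)}{\sqrt m}\Big).
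\]
Take $r$ to be a multiple of $m$, depending only on $a$ and $c$, for which the first term contributes at most $\ell(U)/2$. Since $\ell(U)\le\ell(UP)+\ell(UP')$, we get
\[
\ell(U)\le2T(r^2+1)+Cc\sqrt a\,T(m).
\]
This is \eqref{eq:rec}. \qed

\subsection{Proof of Theorem~\ref{thm:example}}\label{app:example}

\paragraph{The norm.} Let $n_0=2$ and $n_{l+1}=n_l^{2n_l+1}$. We define $E_d$ through its dual norm:
\[
N_l(w)=\min_{w=u+v}\Big(\frac{|u|_1}{\sqrt{n_l}}+|v|\Big)=\max_{|y|\le1,\ |y|_\infty\le n_l^{-1/2}}\ip wy,
\qquad
\dn w^2=\sum_{l\ge0}4^lN_l(w)^2 .
\]
The basis vectors have squared norm at most $\sum_l4^l/n_l\le1$. If $n_l\le d$, every sign vector has norm at least $2^l\sqrt d$. The parallelogram law then gives $\Delta_d\ge2^l$. Since $n_{l+1}\le2^{2^{n_l}}$ for $l\ge1$, the claimed bound on $\Delta_d$ follows.

\paragraph{Low and high levels.} To bound $Q$, we may assume that $k$ exceeds a large absolute constant. Let $s=\lceil\ln k\rceil$, and let $L$ be the largest index with $n_L\le s$. Then $n_{L+2}\ge s^{2s}\ge k^4$.

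Rank the coordinates of $w$ by decreasing absolute value, and let $t_l(w)$ be the Euclidean norm of those of rank above $n_l$. The elementary bound $t_l(u)\le|u|_1/\sqrt{n_l}$, and the choice of $u$ as the top $n_{l-1}$ coordinates of $w$, give
\[
t_l(w)\le N_l(w)\le t_{l-1}(w)+\sqrt{n_{l-1}/n_l}\,|w| .
\]
Define
\[
A(w)^2=\sum_{l\le L}4^lN_l(w)^2,\qquad B(w)^2=\sum_{l\ge L+3}4^lt_l(w)^2.
\]
Both $A(w)$ and $B(w)$ are at most $\dn w$. Conversely, $N_l\le N_L$ for the three levels after $L$, and $|w|\le\sqrt2N_0(w)$. Using the upper bound on $N_l$ for the remaining levels, we obtain $\dn w\le C_0\max\{A(w),B(w)\}$ for an absolute constant $C_0$. We give one random query for each part.

\paragraph{The low levels.} Choose $(R_0,\dots,R_L)$ uniformly among the positive integer vectors with $\sum_lR_ln_l\le3s$. Such vectors exist because $\sum_{l\le L}n_l\le2s$. There are at most $2^{3s}$ of them, since each is determined by its set of partial sums. With independent uniform sign vectors $\varepsilon^{l,i}$, put
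\[
Y=\sum_{l\le L}\frac{2^l}{\sqrt{sR_l}}\sum_{i\le R_l}\varepsilon^{l,i}.
\]
Let $w\ne0$, and let $w=u_l+v_l$ attain $N_l(w)$. The $u_l$ contribute at most $\sum_l2^lN_l(w)\sqrt{R_ln_l/s}\le\sqrt3A(w)$ to $\ip wY$. The $v_l$ contribute a Rademacher sum of variance at most $A(w)^2/s$. So, for $\lambda>0$,
\begin{equation}\label{eq:lowup}
\Pr[\ip wY\ge(\sqrt3+\lambda)A(w)]\le e^{-\lambda^2s/2}.
\end{equation}

For the other direction we use a theorem of \citet{MS}. There is an absolute $\kappa>0$ such that, if $x\ne0$, $|y|_\infty\le1$ and $|y|^2\le s$, then $\Pr[\ip x\varepsilon>\kappa\ip xy]\ge\kappa e^{-s/\kappa}$.

Let $\alpha_l=2^lN_l(w)/A(w)$. With probability at least $2^{-3s}$ we have $R_l=\lceil\alpha_l^2s/n_l\rceil$ for all $l$. Let $y_l$ attain the maximum defining $N_l(w)$. Let $x$ be the coefficient vector of the Rademacher sum $\ip wY$, and let $y$ have $(l,i)$-block $\alpha_l\sqrt{s/R_l}\,y_l$. Then $|y|_\infty\le1$, $|y|^2\le s$ and $\ip xy=A(w)$. Hence
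\begin{equation}\label{eq:lowdown}
\Pr[\ip wY>\kappa A(w)]\ge e^{-Cs}.
\end{equation}

\paragraph{The high levels.} For each $l\ge L+3$ with $M:=n_{l-1}<d$, choose $i$ uniformly from $\{1,\dots,M\}$ and put $N=M^{2i}$. Sample each coordinate independently with probability $1/N$, and let $q_l(w)=N\sum_{j\text{ sampled}}w_j^2$. Fix $w$, write $t=t_{l-1}(w)$, and split the coordinates by rank.
\begin{itemize}
\item Some rank at most $N/M$ is sampled with probability at most $1/M$.
\item The $M$ possible windows $(N/M,NM]$ are disjoint and lie in $(n_{l-1},n_l]$. So the chosen window contributes at most $t^2/M$ in expectation.
\item Given $N$, the ranks above $NM$ contribute a sum whose mean lies between $t_l(w)^2$ and $t^2$. Each of these coordinates has $w_j^2\le t^2/(NM-M)$, so the variance is at most $2t^4/M$.
\end{itemize}
Let $q=\sum_l4^lq_l$. The omitted levels have $t_l(w)=0$. We have $M\ge k^4$ at every level, and $\sum_l4^lt_{l-1}(w)^2\le4\dn w^2$. The windows and the deviations from the means therefore contribute at most $12\dn w^2/k^2$ in expected absolute value. By Markov's inequality, with probability at least $1-13k^{-3/2}$,
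\begin{equation}\label{eq:q}
B(w)^2-\dn w^2/\sqrt k\ \le\ q(w)\ \le\ 5\dn w^2 .
\end{equation}
Let $Y'$ be the centered Gaussian vector with $\Ex\ip w{Y'}^2=q(w)/s$ for all $w$.

\paragraph{The tester.} Draw $q$ once. With probability $0.99$, \eqref{eq:q} holds for all $w\in W$. Query $\lceil e^{C_1s}\rceil$ independent copies of each of $(C_0/\kappa)Y$ and $Y'$, and reject if any is flipped.

If some $\dn w\ge1$, then $A(w)\ge1/C_0$ or $q(w)\ge1/(2C_0^2)$. By \eqref{eq:lowdown} or a Gaussian tail estimate, one of the two queries is flipped with probability at least $e^{-Cs}$. For a large absolute $C_1$, the tester rejects with probability $0.99$.

In the robust case with $c$ large, \eqref{eq:lowup} and \eqref{eq:q} show that each query is flipped with probability at most $ke^{-c^2s/C}$. For a large absolute $c$, no query is flipped with probability $0.99$. The number of queries is $k^{O(1)}$. \qed

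\subsection{Proof of Theorem~\ref{thm:euclid}}\label{app:euclid}

Let $\varphi$ and $\Psi$ be the density and the upper tail of a standard Gaussian. Put $N_\lambda(t)=1/\Psi(\Psi^{-1}(1/t)/\lambda)$. Since $\Psi(r)=\Theta(\varphi(r)/r)$ for $r\ge1$, we have
\[
N_\lambda(t)=\Theta\big(t^{1/\lambda^2}(\ln t)^{(1-1/\lambda^2)/2}\big)
\]
for large $t$, uniformly in $\lambda\in[c,2c]$.

\paragraph{Upper bound.} We use multilevel splitting, a rare-event method that \citet{Webb} applied to robustness under random noise. Let $\Psi(cs)=1/k$. Since $c>1$, there is $v=v(c)>0$ with $b:=\lceil2/\Psi(v)\rceil\le e^{c^2v^2/2}/2$.

Consider $N=\lceil6/\Psi(s)\rceil$ infinite $b$-ary trees, with an independent standard Gaussian vector at each node. A node whose path from the root carries $g_0,\dots,g_j$ represents the point
\[
\frac{sg_0+v(g_1+\dots+g_j)}{s^2+jv^2}.
\]
Query all roots, and the children of every node found to be flipped. Accept if this process ends within $10(1+2b)N=O(N_c(k))$ queries, and reject otherwise.

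The function $\Psi(t)e^{t^2/2}$ is decreasing. So in the robust case, a node at depth $j$ is flipped with probability at most $k\Psi(c\sqrt{s^2+jv^2})\le e^{-jc^2v^2/2}$. The expected number of flipped nodes is at most $2N$, and Markov's inequality applies.

In the vulnerable case, let $u=w/|w|$ for some $w\in W$ with $|w|\ge1$. A node is flipped if $\ip u{g_0}>s$ and $\ip u{g_i}>v$ for $1\le i\le j$. Below each such root, these nodes form a branching process with binomial offspring of mean at least $2$. It survives with probability at least $1/2$. The tester thus accepts with probability at most $e^{-3}$.

\paragraph{Lower bound.} The next lemma refines an argument of Nazarov on the Gaussian surface area of polytopes (see \citealp{KOS}). \citet{DNS} prove a related bound on dilations.

\begin{lemma}\label{lem:dil}
Let $\mathcal K\ne\R^d$ be a polyhedron with $0$ in its interior and at most $q$ facets, where $q\ge7$. Let $F(t)$ be the Gaussian measure of the complement of $t\mathcal K$, and let $\psi(t)=\Psi^{-1}(F(t)/q)$. Then $\psi(t)/t$ is nonincreasing.
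\end{lemma}
\begin{proof}
Suppose the $j$th facet of $t\mathcal K$ lies in a hyperplane at distance $r_j$ from $0$, and has Gaussian measure $a_j$ within it. Then $-tF'(t)=\sum_jr_j\varphi(r_j)a_j$. The outward normal prisms over the facets have disjoint interiors and measures $p_j=\Psi(r_j)a_j$. So $\sum_jp_j\le F(t)$.

Define $J(\Psi(r))=r\varphi(r)$ for $r\ge0$, and $J(0)=0$. Since $J'(\Psi(r))=r^2-1$, the function $J$ is concave, and it increases on $[0,1/7]$. Since $r\varphi(r)/\Psi(r)$ increases and $p_j\le\Psi(r_j)$, we have $r_j\varphi(r_j)a_j\le J(p_j)$. Hence $-tF'\le qJ(F/q)=q\psi\varphi(\psi)$. As $-F'=q\varphi(\psi)\psi'$, this says that $t\psi'\le\psi$.
\end{proof}

Let $n=k-2$, and consider a tester with $q$ queries. The claimed bound tends to infinity and is $o(k)$, so we may assume $7\le q\le n/2$. Draw independent standard Gaussian vectors $w_1,\dots,w_{n+1}$, and let $W=(w_1,\dots,w_n)$. Put $\delta=2/\ln k$ and $\lambda=c(1+\delta)/(1-\delta)$. As $d\ge\ln^3k$, all $|w_i|$ lie strictly between $(1-\delta)\sqrt d$ and $(1+\delta)\sqrt d$ with probability $1-O(1/k)$.

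Run the tester at scale $(1+\delta)\sqrt d$ on $h_W$. Let $\mathcal K$ be the set of all $w$ with $\ip wz\le\max\{1,\sigma_W(z)\}$ for every query $z$, and define $F$ as in the lemma. With the same coins, the run on $h_{(W,u)}$ differs from this run exactly when $u\notin\mathcal K$. This is also exactly when it sees the label $n+1$.

Take $u=\lambda w_{n+1}$. Correctness of the tester gives $\Ex F(1/\lambda)\ge3/4$ for large $k$. So $F(1/\lambda)\ge1/2$ with probability at least $1/2$.

Now take $u=w_{n+1}$. Given the labels seen so far, the vectors with unseen labels are exchangeable. Each query therefore returns $n+1$ for the first time with probability at most $1/(n+1-q)$. Hence $\Ex F(1)\le2q/n$, and $F(1)\le8q/n$ with probability at least $3/4$.

Some outcome satisfies both inequalities. For it, Lemma~\ref{lem:dil} gives
\[
\Psi^{-1}(8/n)\le\psi(1)\le\lambda\psi(1/\lambda)\le\lambda\Psi^{-1}(1/(2q)).
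\]
Thus $2q\ge N_\lambda(n/8)$. Since $\lambda=c+O(1/\ln k)$, this is $\Omega(N_c(k))$. \qed

\end{document}
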